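\documentclass[11pt]{article}
\usepackage[UKenglish]{babel}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{restated}{Theorem~\ref{thm:systems}}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\Ana}{\Sigma^1_1}
\newcommand{\lwrite}{\mathrm{write}}
\newcommand{\lread}{\mathrm{read}}
\newcommand{\lturn}{\mathrm{turn}}
\newcommand{\lreset}{\mathrm{reset}}
\newcommand{\push}{\mathrm{push}}
\newcommand{\code}{\mathrm{code}}

\title{Nash Equilibria Are Highly Undecidable\\ in Games with One Non-Terminal State}
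\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ummels and Wojtczak proved that it is undecidable whether a deterministic
concurrent game with terminal rewards has an exact Nash equilibrium in
randomised strategies. Their games have 14 players and an unbounded number of
states. We prove that the problem is $\Ana$-complete already for two players
and one non-terminal state, even if only one action profile keeps the play in
that state. It is also $\Ana$-complete for quitting games, where each player
has only two actions, even if all terminal rewards are positive. The number of
actions in the first result and the number of players in the second can be
fixed to constants, which we do not compute. With real rewards, the games of
these fixed sizes that have an equilibrium form a non-Borel subset of a
Euclidean space, and every analytic subset of the unit interval occurs as its
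section along a line segment.
\end{abstract}

\section{Introduction}

A concurrent game need not have a Nash equilibrium. The standard
counterexample is very small. It has two players, two actions each and one
non-terminal state, and the play stays in this state only while both players
wait. Ummels and Wojtczak~\cite{UW11} attached this example to a large game
that simulates a two-counter machine. They concluded that the deterministic
14-player terminal-reward games that have a Nash equilibrium do not form a
recursively enumerable set. For pure strategies and for stationary strategies,
on the other hand, they showed that the problem is decidable, even with
limit-average objectives.

We ask how far their lower bound can be strengthened. In particular, is the
large game needed, or is the problem already hard for games that look like the
counterexample? Call a terminal-reward game a \emph{single-loop game} if it has
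one non-terminal state and exactly one action profile that does not end the
play. A single-loop game with two actions per player is known as a
\emph{quitting game}~\cite{SV01}. These games seem to leave no room for a
computation. There is no state in which to keep the control of a machine, and
the players observe nothing but the passage of time. Moreover, we put no
constraint on the payoff, so we cannot use one to select an initial
configuration or to discard unwanted equilibria.

Nevertheless, we prove the following results about exact Nash equilibria in
randomised strategies.
\begin{enumerate}
\item Existence of an equilibrium is $\Ana$-complete for two-player
single-loop games, even for some fixed number of actions.
\item Existence of an equilibrium is $\Ana$-complete for quitting games with
positive terminal rewards, even for some fixed number of players.
\item In both cases, if real rewards are allowed, the set of games of that
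fixed size that have an equilibrium is analytic but not Borel. Every analytic
subset of $[0,1]$ is the section of this set along some line segment.
\item In both cases, some game with rational rewards has an equilibrium, but
no hyperarithmetical one (and in particular no computable one).
\end{enumerate}
All four follow from a characterisation (Theorems~\ref{thm:two}
and~\ref{thm:quit}). Let the rewards depend affinely, with rational
coefficients, on a parameter $\theta\in[0,1]^d$. In either class of games, the
sets that arise as the set of parameters admitting an equilibrium are precisely
the $\Ana$ sets.

The degree of undecidability cannot be raised for these games, since the
problem is in~$\Ana$. Nor can the loop, the second player or the second action
be removed: without the loop Nash's theorem applies, a single player has an
optimal strategy, and with one action there is nothing to choose.

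The computation is carried by the continuation payoffs. In the two-player
construction, the payoff of player~1 holds a finite control and a stack. The
reciprocal of the payoff of player~2 holds a second word, and the longer this
word is, the less likely player~1 is to end the game. Player~2 would like the
game to last forever, so she cooperates only if the stopping probabilities of
player~1 have a divergent sum. This forces the second word to be erased
infinitely often, and that recurrence condition is the source of
$\Ana$-hardness.

\subsubsection*{Related work}

Terminal-reward games are the recursive games of Everett~\cite{Eve57}, who
observed that optimal strategies may fail to exist. Apart from~\cite{UW11}, the
result closest to ours is due to Bouyer, Markey and Stan~\cite{BMS14}. They
proved that equilibrium existence is undecidable for three-player
deterministic terminal-reward games in which strategies do not observe
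actions. In a single-loop game it makes no difference whether actions are
observed, so our results hold in their model too. For turn-based stochastic
games, existence under payoff constraints is undecidable with ten
players~\cite{UW11b}. All of these reductions keep the control of a counter
machine in the states of the game, and they start from the halting problem or
its complement. We know of no earlier undecidability result for this problem
with two players, or with a bounded number of non-terminal states.

Decidability can be regained by changing the problem. Hansen and
S{\o}lvsten~\cite{HS20} showed that the stationary version is complete for the
existential theory of the reals. Brice, Henzinger and Thejaswini~\cite{BHT26}
gave an exponential-time algorithm for an approximate version in games that
stop almost surely under every strategy profile.

Quitting games have been studied mainly with regard to
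$\epsilon$-equilibria~\cite{FTV97,SV01,AKRS20}. Flesch, Thuijsman and
Vrieze~\cite{FTV97} showed that stationary strategies do not suffice with three
players. Recently, Cardozo~\cite{Car26} showed that subgame-perfect
$\epsilon$-equilibria always exist with at most four players, but not with
five. Our results concern exact equilibria only
(see Remark~\ref{rem:eps}).

We borrow several ideas. From~\cite{UW11} we take the use of two opposite
deviations to enforce an equation, and the use of a game without equilibrium to
remove a payoff constraint. Expressing polynomial conditions through mixed
strategies is the basis of Datta's universality theorem~\cite{Dat03}. Stacks
are encoded by affine maps as in~\cite{Moo90,KCG94}, and words are compared
arithmetically as in~\cite{Pat70}. That recurrence and unbounded
nondeterminism lead to $\Ana$-hardness is classical~\cite{AP86,Har86};
see~\cite{KL10} for infinite paths in graphs presented by finite automata.

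\section{Single-Loop Games}

A \emph{single-loop game} is given by
\begin{itemize}
\item a finite set $\Pi$ of \emph{players},
\item for each player~$i$ a finite set $\Gamma_i$ of \emph{actions}, which
contains the action~$c$ (\emph{continue}) and at least one other action,
\item for each action profile $\vec a\neq(c,\dots,c)$ a \emph{terminal reward}
$r(\vec a)\in\R^\Pi$.
\end{itemize}
The actions other than~$c$ are \emph{quitting} actions. At each stage
$t=0,1,\dots$ the players choose actions simultaneously. The first profile
$\vec a\neq(c,\dots,c)$ ends the game with payoff $r(\vec a)$. If there is no
such profile, every player receives~$0$. In the terminology of~\cite{UW11},
this is a concurrent terminal-reward game, and hence a limit-average game,
with one non-terminal state. It is a \emph{quitting game} if $|\Gamma_i|=2$ for
all~$i$. When a game is the input of a decision problem, its rewards are
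rational.

Adding a constant to all payoffs of one player, including her payoff for the
infinite play, does not affect her preferences over strategy profiles. We
shall therefore describe games by terminal payoffs $u_i(\vec a)$ and a
payoff~$e_i$ for the infinite play. The corresponding rewards are
$r_i(\vec a)=u_i(\vec a)-e_i$.

\subsubsection*{Strategies}

There is one non-terminal history of each length. A \emph{(randomised)
strategy} of player~$i$ is thus a sequence $(x^i_t)_{t\in\N}$ of probability
distributions on~$\Gamma_i$, and a \emph{profile}~$\vec x$ consists of one
strategy per player. Player~$i$ \emph{uses} the action~$a$ at stage~$t$ if
$x^i_t(a)>0$, and she is \emph{active} if she uses a quitting action. A stage
is \emph{idle} if nobody is active, and it is \emph{reached} if the play gets
there with positive probability. We write $w^i_t$ for the expected payoff of
player~$i$ under the shifted profile $(\vec x_t,\vec x_{t+1},\dots)$. Note that
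$\vec w_{t+1}=\vec w_t$ if stage~$t$ is idle.

Suppose that the opponents of player~$i$ play the mixed actions~$\vec y$ at
some stage. We denote by $\rho_i(\vec y)$ the probability that they all
continue, by $Q_i(a,\vec y)$ her expected payoff from the quitting action~$a$,
and by $C_i(\vec y)$ her expected payoff from~$c$ when the profile
$(c,\dots,c)$ is counted as~$0$. Given a \emph{continuation payoff}~$w$, a
quitting action~$a$ \emph{yields} $Q_i(a,\vec y)$, and the action~$c$
\emph{yields} $C_i(\vec y)+\rho_i(\vec y)\,w$.

\subsubsection*{Analytic sets}

We use standard facts from~\cite{Mos09}. The class~$\Ana$ consists of the sets
that can be defined by an existential quantifier over reals followed by an
arithmetical condition. If real parameters are allowed, one obtains the
\emph{analytic} sets, not all of which are Borel. Completeness of a decision
problem refers to computable many-one reductions.

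An \emph{affine family} $(\calG_\theta)_{\theta\in[0,1]^d}$ consists of
single-loop games with the same players and actions, where each terminal
reward is an affine function of~$\theta$ with rational coefficients. The family
\emph{realises} the set of all~$\theta$ for which $\calG_\theta$ has a Nash
equilibrium.

\section{Nash Equilibria}

A profile is a \emph{Nash equilibrium} if no player can increase her expected
payoff by changing only her own strategy. We start with the upper bound.

\begin{proposition}\label{prop:upper}
For fixed sets of players and actions, the set of real reward tables of
single-loop games with a Nash equilibrium is~$\Ana$. Hence every set realised
by an affine family is~$\Ana$. The set of all single-loop games with rational
rewards that have a Nash equilibrium is also~$\Ana$.
\end{proposition}

\begin{proof}
Every strategy is equivalent to a mixture of the countably many strategies
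``continue until stage~$T$, then play the quitting action~$a$'' and ``never
quit''. It suffices to consider these deviations. The expected payoff of a
profile is the limit, as $T\to\infty$, of the expected reward from plays that
end before stage~$T$, which is a polynomial in the probabilities and the
rewards. So ``$\vec x$ is a Nash equilibrium'' is an arithmetical condition on
$\vec x$ and the game.
\end{proof}

The next lemma contains the usual one-stage conditions. We say that $\vec x$ is
\emph{locally optimal at stage~$t$} with respect to a sequence $(\vec v_t)$ of
payoff vectors if the following holds for each player~$i$: against~$\vec x_t$
and with continuation payoff~$v^i_{t+1}$, each of her actions yields at
most~$v^i_t$, and each action that she uses yields exactly~$v^i_t$.

\begin{lemma}\label{lem:local}
Let $\vec x$ be a profile.
\begin{enumerate}
\item If $\vec x$ is a Nash equilibrium and stage~$t$ is reached, then
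$(\vec x_t,\vec x_{t+1},\dots)$ is a Nash equilibrium, and $\vec x$ is locally
optimal at stage~$t$ with respect to $(\vec w_t)$.
\item If $\vec x$ is locally optimal at all stages with respect to a bounded
sequence $(\vec v_t)$, and $\prod_t\rho_i(\vec x_t)=0$ for each player~$i$,
then $\vec x$ is a Nash equilibrium.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A profitable deviation from the shifted profile, started at stage~$t$,
would be a profitable deviation from~$\vec x$. In particular, no action yields
more than~$w^i_t$. As $w^i_t$ is the average yield under~$x^i_t$, equality
holds for each action that is used.

(2) Let player~$i$ play any strategy against~$\vec x$. By induction on~$T$, her
expected payoff from plays that end before stage~$T$, plus $v^i_T$ times the
probability of reaching stage~$T$, is at most~$v^i_0$. Equality holds if she
follows~$\vec x$. The probability of reaching stage~$T$ is at most
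$\prod_{t<T}\rho_i(\vec x_t)$, which tends to~$0$. So she receives at
most~$v^i_0$, and exactly~$v^i_0$ under~$\vec x$.
\end{proof}

Call player~$i$ \emph{safe} if she has a quitting action~$g$ that gives her
payoff~$0$ when all others continue, and if for every~$\vec y$ we have
$Q_i(g,\vec y)\geq0$ or $C_i(\vec y)\geq0$.

\begin{lemma}\label{lem:safe}
If player~$i$ is safe, then $w^i_t\geq0$ at every reached stage~$t$ of a Nash
equilibrium.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:local}, we may assume that $t=0$. Put
$R_T=\prod_{\tau<T}\rho_i(\vec x_\tau)$. If player~$i$ continues until
stage~$T$ and then plays~$g$, she receives
\[\sum_{\tau<T}R_\tau\,C_i(\vec x_\tau)+R_T\,Q_i(g,\vec x_T).\]
If there is a stage~$T$ with $Q_i(g,\vec x_T)\geq0$, then this number is
nonnegative for the first such stage. Otherwise $C_i(\vec x_\tau)\geq0$ for
all~$\tau$, and the number is at least $-\max|u_i|\cdot(R_T-R_{T+1})$, which
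tends to~$0$.
\end{proof}

\begin{example}\label{ex:hide}
Let two players have the actions $c$ and~$g$, with $u(g,c)=u(c,g)=(0,0)$,
$u(g,g)=(-2,2)$ and $e=(-1,1)$. This is the first example of~\cite{UW11}.
Player~1 is safe. Player~2 has a response with strictly positive payoff to
every strategy of player~1: she plays~$g$ at the first stage at which player~1
is active, and she never quits if there is no such stage. Since the game is
zero-sum, it has no Nash equilibrium.
\end{example}

\section{Rule Systems}

Both of our reductions start from the same problem about a two-dimensional
dynamical system. A \emph{rule system}~$\calR$ has a finite nonempty set~$K$ of
\emph{rules}, some of which are marked as \emph{exact}. Each rule~$k$ comes
with
\begin{itemize}
\item a nonempty interval $I_k=[z_{k,0},z_{k,1}]\subseteq[2,3]$, possibly a
single point,
\item an affine map $f_k\colon I_k\to[2,3]$,
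\item two positive numbers $p_k$ and~$q_k$.
\end{itemize}
A number~$s$ is an \emph{admissible weight} for~$k$ if $0<s\leq\frac12$, and if
moreover $s=\frac12$ when $k$~is exact. For $z\in I_k$ and an admissible
weight~$s$, the system has the \emph{step}
\begin{equation}\label{eq:step}
\bigl(z,\;p_k\,s\bigr)\ \longrightarrow\
\Bigl(f_k(z),\;\frac{q_k\,s}{1-s}\Bigr).
\end{equation}
A \emph{run} is an infinite sequence of steps, each starting where the previous
one ends. It may begin at any point. A run is \emph{divergent} if its weights
have an infinite sum.

\begin{theorem}\label{thm:systems}
For every $\Ana$ set $A\subseteq[0,1]^d$ there are rule systems~$\calR_\theta$,
$\theta\in[0,1]^d$, such that $\calR_\theta$ has a divergent run if and only if
$\theta\in A$. The rules, the exact rules and the numbers $z_{k,b},p_k,q_k$ do
not depend on~$\theta$, and these numbers are rational. The numbers
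$f_k(z_{k,b})$ are affine functions of~$\theta$ with rational coefficients.
\end{theorem}

The proof involves no games, and we give it in the appendix.

\section{Two Players}

\begin{theorem}\label{thm:two}
A set $A\subseteq[0,1]^d$ is realised by an affine family of two-player
single-loop games if and only if it is~$\Ana$.
\end{theorem}

To prove the theorem, we turn a rule system~$\calR$ into a
game~$\calG(\calR)$. Both players have the actions $c$ and~$g$, which behave
essentially as in Example~\ref{ex:hide}. For each rule~$k$ they also have two
\emph{work actions} $(k,0)$, $(k,1)$ and two \emph{check actions} $(k,+)$,
$(k,-)$. The work actions carry out the rule. The check actions are never used
in equilibrium, but they restrict what the opponent can do.

For a mixed action~$y$ of the opponent, put
\[y_k=y(k,0)+y(k,1),\qquad \sigma_k(y)=y_k-y(c),\qquad o_k(y)=1-y_k-y(c).\]
Let $\eta^1_k=1$ for all~$k$. Let $\eta^2_k=1$ if $k$~is exact and $\eta^2_k=0$
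otherwise. Define
\[P^1_k(y)=2\sum_{b\in\{0,1\}}z_{k,b}\,y(k,b),\qquad P^2_k(y)=p_k\,y_k,\qquad
W^i_k=P^i_k+2\eta^i_k\sigma_k-2o_k.\]
With $\delta=\min_k p_k$, the payoffs are given by
\begin{align*}
Q_i((k,b),y)&=W^i_k(y)\qquad(b=0,1),\\
Q_i((k,+),y)&=W^i_k(y)+\sigma_k(y)+o_k(y),\\
Q_i((k,-),y)&=W^i_k(y)-\eta^i_k\sigma_k(y)+o_k(y),\\
Q_1(g,y)&=y(c)-1,\\
Q_2(g,y)&=\delta\,(1-y(c)),\\
C_1(y)&=\textstyle\sum_{k,b}\bigl(2z_{k,b}-f_k(z_{k,b})\bigr)\,y(k,b),\\
C_2(y)&=\textstyle\sum_k(p_k-q_k)\,y_k,
\end{align*}
and by $e=(-1,1)$. All these expressions are affine in~$y$, and $C_1$ and~$C_2$
vanish at $y=c$. Hence they define a game, whose terminal payoffs are obtained
by inserting pure actions for~$y$. Since $2z_{k,b}\geq4>f_k(z_{k,b})$, we have
$C_1\geq0$. So player~1 is safe.

\begin{lemma}\label{lem:checks}
Let player~$i$ face the mixed action~$y$, and let $k$ be a rule.
\begin{enumerate}
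\item If $y_k=0$, then each of the four actions of rule~$k$ yields at most $-1$
for $i=1$ and at most~$0$ for $i=2$.
\item The work actions of rule~$k$ yield at least as much as both of its check
actions if and only if $o_k(y)=0$, $\sigma_k(y)\leq0$ and
$\eta^i_k\sigma_k(y)=0$. In this case they yield $P^i_k(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $P^i_k(y)=0$ and $\sigma_k(y)=-y(c)$. Thus each of the four actions
yields at most $-\eta^i_k\,y(c)-o_k(y)$, and $y(c)+o_k(y)=1$.

(2) The condition is that $\sigma_k+o_k\leq0$ and
$-\eta^i_k\sigma_k+o_k\leq0$. Recall that $o_k\geq0$. For $\eta^i_k=0$ the
condition therefore says that $o_k=0$ and $\sigma_k\leq0$. For $\eta^i_k=1$ it
says that $o_k=\sigma_k=0$.
\end{proof}

Call a stage \emph{regular}, with rule~$k$ and weight~$s$, if
\begin{itemize}
\item player~1 puts probability~$s$ on the work actions of rule~$k$ and the
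rest on~$c$, where $s$~is admissible for~$k$, and
\item player~2 puts probability~$\frac12$ on the work actions of rule~$k$ and
the rest on~$c$.
\end{itemize}
If $y$ is the mixed action of player~2, then $z=P^1_k(y)$ is a convex
combination of the endpoints of~$I_k$, and every $z\in I_k$ arises in this way.
We call $z$ the \emph{position} of the stage. The work actions of rule~$k$
yield~$z$ for player~1 and $p_ks$ for player~2. With continuation payoffs
$(v^1,v^2)$, the action~$c$ yields
\[z+\tfrac12\bigl(v^1-f_k(z)\bigr)\quad\text{for player~1},\qquad
p_ks+\bigl((1-s)\,v^2-q_ks\bigr)\quad\text{for player~2}.\]
Hence both players are indifferent between $c$ and these work actions if and
only if $(v^1,v^2)$ is the right-hand side of~\eqref{eq:step}.

\begin{lemma}\label{lem:two}
The game $\calG(\calR)$ has a Nash equilibrium if and only if $\calR$ has a
divergent run.
\end{lemma}

\begin{proof}
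($\Leftarrow$) Let step~$t$ of a divergent run start at
$\vec v_t=(z_t,p_{k_t}s_t)$ and have rule~$k_t$ and weight~$s_t$. Let stage~$t$
be regular with this rule and weight and with position~$z_t$. Then $c$ and the
work actions of rule~$k_t$ yield~$v^i_t>0$. By Lemma~\ref{lem:checks}, no other
work action and no check action yields more. The action~$g$ yields $-\frac12$
for player~1 and $\delta s_t\leq p_{k_t}s_t$ for player~2. So the profile is
locally optimal with respect to the bounded sequence $(\vec v_t)$. We have
$\rho_1=\frac12$ and $\rho_2=1-s_t$ at stage~$t$, and $\sum_ts_t=\infty$. By
Lemma~\ref{lem:local}, the profile is a Nash equilibrium.

($\Rightarrow$) Fix a Nash equilibrium and a reached stage~$t$. We have
$w^1_t\geq0$ by Lemma~\ref{lem:safe}. We also have $w^2_t>0$. Indeed, if
player~1 is never active from stage~$t$ on, then player~2 gets~$1$ by never
quitting. Otherwise she gets a positive payoff by waiting for the first stage
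at which player~1 is active and playing~$g$ there. Let $x$ and~$y$ be the mixed
actions of players 1 and~2 at stage~$t$. There are three cases.

\emph{Case 1: player~1 uses a work action, say of rule~$k$.} By local
optimality and Lemma~\ref{lem:checks}(2), $y_k=y(c)=\frac12$. So player~2 uses
a work action of rule~$k$ as well. The same lemma now shows that
$x_k+x(c)=1$ and that $x_k$ is admissible for~$k$. The stage is regular.

\emph{Case 2: player~1 is active but uses no work action.} Then $o_k(x)>0$ for
all~$k$, so player~2 uses no work action. By Lemma~\ref{lem:checks}(1), the
check actions of player~1 yield at most $-1<w^1_t$, so her only quitting action
in use is~$g$. This gives $y(c)-1=w^1_t\geq0$. Thus player~2 is inactive and
$w^1_t=0$.

\emph{Case 3: player~1 is inactive.} Then all quitting actions of player~2
yield at most $0<w^2_t$. The stage is idle.

Suppose that no reached stage is regular. Almost surely, the play then either
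ends with the profile $(g,c)$ and payoff $(0,0)$, or goes on forever with
payoff $(-1,1)$. Since $w^1_0\geq0$, the latter has probability~$0$. But then
$w^2_0=0$, a contradiction.

So some reached stage~$t$ is regular. Both players use $c$ and a work action
there. Hence stage $t+1$ is reached, and $\vec w_t\to\vec w_{t+1}$ is a step
of~$\calR$ with the rule and weight of stage~$t$. In particular,
$w^1_{t+1}\geq2$. The later stages cannot all be idle, since then
$w^1_{t+1}=-1$. The next non-idle stage is reached and has payoff
vector~$\vec w_{t+1}$, so it does not fall under Case~2 and is regular. By
induction, all stages from~$t$ on are reached and are idle or regular, and the
regular ones form a run of~$\calR$.

Suppose that the weights of this run have a finite sum. Then the probability
that player~1 ever quits from stage~$T$ on tends to~$0$ as $T\to\infty$. So the
payoff that player~2 obtains from stage~$T$ by never quitting tends to
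$e_2=1$. However, her equilibrium payoffs $p_ks$ at the regular stages tend
to~$0$. This contradicts Lemma~\ref{lem:local}(1), so the run is divergent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
One direction is Proposition~\ref{prop:upper}. For the other, take the
systems~$\calR_\theta$ of Theorem~\ref{thm:systems}. The payoffs of
$\calG(\calR_\theta)$ depend on~$\theta$ only through the terms $f_k(z_{k,b})$
in~$C_1$. So these games form an affine family, which realises~$A$ by
Lemma~\ref{lem:two}.
\end{proof}

Applying the theorem to one universal set gives results about games of a fixed
size.

\begin{corollary}\label{cor:two}
There is a number~$n$ such that the following statements hold for two-player
single-loop games with $n$~actions per player.
\begin{enumerate}
\item For rational rewards, deciding whether a Nash equilibrium exists is
$\Ana$-complete.
\item For every analytic set $A\subseteq[0,1]$ there are real reward tables
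$r_0$ and~$r_1$ such that, for $\lambda\in[0,1]$, the game
$(1-\lambda)r_0+\lambda r_1$ has a Nash equilibrium if and only if
$\lambda\in A$. The set of all real reward tables with a Nash equilibrium is
analytic but not Borel.
\item Some game with rational rewards has a Nash equilibrium, but no
hyperarithmetical one.
\end{enumerate}
\end{corollary}

\begin{proof}
There is a $\Ana$ set $U\subseteq[0,\frac12]\times[0,1]$ such that every
analytic subset of $[0,1]$ has the form $\{\lambda:(\gamma,\lambda)\in U\}$ for
some $\gamma\in[0,\frac12]$. There is also a $\Ana$-complete set
$J\subseteq\N$. Let $(\calG_\theta)$ be the family constructed above for the
$\Ana$ set $U\cup\{(1,2^{-j}):j\in J\}$, and let $n$ be its number of actions
per player.

The map $j\mapsto\calG_{(1,2^{-j})}$ reduces $J$ to the existence problem,
which together with Proposition~\ref{prop:upper} proves~(1). For~(2), take the
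rewards of $\calG_{(\gamma,0)}$ and $\calG_{(\gamma,1)}$ for a
suitable~$\gamma$. If the set of tables with an equilibrium were Borel, then so
would be its section along every segment, and hence every analytic subset
of~$[0,1]$. For~(3), we use Kleene's theorem that an arithmetical condition
preceded by ``there is a hyperarithmetical real'' defines a $\Pi^1_1$
set~\cite{Mos09}. If (3) failed, then $J$ would be~$\Pi^1_1$, which is false.
\end{proof}

\section{Two Actions}

We now trade actions for players. Unlike in the previous section, every player
will prefer every terminal outcome to the infinite play.

\begin{theorem}\label{thm:quit}
A set $A\subseteq[0,1]^d$ is realised by an affine family of quitting games
with positive terminal rewards if and only if it is~$\Ana$.
\end{theorem}

Given a rule system~$\calR$, we define a quitting game~$\calG'(\calR)$ with
$2|K|+12$ players. We list them together with symbols for their quitting
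probabilities at a given stage:
\begin{itemize}
\item a \emph{selector} for each $k\in K$ and $b\in\{0,1\}$, with
probability~$\xi_{k,b}$;
\item one \emph{tally player}, with probability~$\nu$;
\item two \emph{keepers} 1 and~2, with probabilities $\mu_1$ and~$\mu_2$;
\item nine \emph{checkers} $j\in\mathbb{Z}/9\mathbb{Z}$, with
probabilities~$\chi_j$.
\end{itemize}
The selectors choose a step, the payoffs of the keepers store the current point
of the run, and the checkers enforce constraints. Write
$\xi_k=\xi_{k,0}+\xi_{k,1}$, $|\xi|=\sum_k\xi_k$ and $|\chi|=\sum_j\chi_j$. For
$i=1,2$, let
\[\pi_i=(1-\nu)(1-\mu_{3-i})\prod_{k,b}(1-\xi_{k,b}).\]
If no checker is active, then $\pi_i$ is the probability that all opponents of
keeper~$i$ continue. Let $h_0,\dots,h_8$ be the polynomials
\begin{gather*}
\pm(\nu-|\xi|),\qquad \pm(\pi_1-1+3|\xi|),\qquad \pm(\pi_2-1+3|\xi|),\\
\sum_{k\neq l}\xi_k\xi_l,\qquad |\xi|\,(6\nu-1),\qquad
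(1-6\nu)\sum_{k\text{ exact}}\xi_k .
\end{gather*}
Each of them vanishes at $(\xi,\nu,\mu)=0$ and has degree at most~$1$ in each
variable. Finally, put $L=2\max_k q_k/p_k$ and
\begin{align*}
P_1(\xi)&=3\sum_{k,b}p_k\,z_{k,b}\,\xi_{k,b},&
P_2(\xi)&=3\sum_kp_k\,\xi_k,\\
F_1(\xi)&=3\sum_{k,b}q_k\,f_k(z_{k,b})\,\xi_{k,b},&
F_2(\xi)&=3\sum_kq_k\,\xi_k.
\end{align*}
The payoffs are as follows.
\[
\begin{array}{l|l|l}
\text{player}&\text{quitting }(Q)&\text{continuing }(C)\\\hline
\text{selector or tally player}&-|\chi|&0\\
\text{keeper }i&P_i(\xi)-|\chi|&P_i(\xi)-F_i(\xi)+L|\chi|\\
\text{checker }j&h_j(\xi,\nu,\mu)+\chi_{j-1}-2\sum_{l\notin\{j-1,j\}}\chi_l&0
\end{array}
\]
Each entry has degree at most~$1$ in each variable and does not involve the
player's own probability, and the entries for~$C$ vanish at the origin. So the
table defines a game, whose terminal payoffs are the values at $0/1$ vectors.
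The infinite play gives payoff~$-E$ to every player, where $E>0$ is arbitrary.

All players are safe. This is clear except for the keepers. For them, the
choice of~$L$ gives $F_i\leq LP_i$. Hence, if $P_i(\xi)-|\chi|<0$, then
$P_i(\xi)-F_i(\xi)+L|\chi|\geq L(|\chi|-P_i(\xi))>0$.

Call a stage \emph{regular}, with rule~$k$ and weight~$s$, if no checker is
active, only selectors of rule~$k$ are active among the selectors,
$s=3|\xi|$ is admissible for~$k$, $\nu=|\xi|$ and $\pi_1=\pi_2=1-s$. Its
\emph{position} is $z=\sum_bz_{k,b}\,\xi_{k,b}/|\xi|\in I_k$.

\begin{lemma}\label{lem:regular}
A stage without active checkers satisfies $h_j\leq0$ for all~$j$ if and only if
it is idle or regular. For each rule~$k$, each admissible weight~$s$ and each
$z\in I_k$ there is a regular stage with these data. In every regular stage,
$0<\mu_i\leq s$ for $i=1,2$.
\end{lemma}

\begin{proof}
The first six inequalities say that $\nu=|\xi|$ and
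$\pi_1=\pi_2=1-3|\xi|$. If $\xi=0$, then they hold precisely when the stage is
idle, and so do the other three. If $\xi\neq0$, then the seventh inequality
says that only one rule is in use. Given $\nu=|\xi|$, the last two say that
$3|\xi|$ is admissible for this rule.

Given $k$, $s$ and~$z$, choose $\xi_{k,0}$ and~$\xi_{k,1}$ with sum~$s/3$ and
position~$z$, and put $\nu=s/3$. The number
$D=(1-\nu)\prod(1-\xi_{l,b})$ lies in $[1-2s/3,\,1]$. The equations
$\pi_1=\pi_2=1-s$ have the unique solution $\mu_1=\mu_2=1-(1-s)/D$, which lies
in~$(0,s]$.
\end{proof}

At a regular stage, quitting yields $p_ks\cdot(z,1)$ for the two keepers.
Continuing yields the same if and only if their continuation payoffs are
\begin{equation}\label{eq:keep}
\frac{q_k\,s}{1-s}\cdot\bigl(f_k(z),\,1\bigr).
\end{equation}
Thus the keepers represent a point $(z,m)$ of the rule system by the payoffs
$(mz,m)$.

\begin{lemma}\label{lem:quit}
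The game $\calG'(\calR)$ has a Nash equilibrium if and only if $\calR$ has a
divergent run.
\end{lemma}

\begin{proof}
($\Leftarrow$) Let step~$t$ of a divergent run start at $(z_t,m_t)$ and have
rule~$k_t$ and weight~$s_t$. Let stage~$t$ be regular with this rule and weight
and with position~$z_t$. Assign the values $(m_tz_t,m_t)$ to the keepers and
the value~$0$ to all other players. These values are bounded. By
\eqref{eq:keep}, both actions of each keeper yield her value. Both actions of a
selector or the tally player yield~$0$. For checker~$j$, continuing yields~$0$
and quitting yields $h_j\leq0$. So the profile is locally optimal. At
stage~$t$, the tally player and some selector each quit with probability at
least $s_t/6$. Hence $\rho_i\leq1-s_t/6$ for every player~$i$, and
Lemma~\ref{lem:local} shows that we have a Nash equilibrium.

($\Rightarrow$) Fix a Nash equilibrium. By Lemma~\ref{lem:safe}, all payoffs at
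reached stages are nonnegative, so every quitting action used at such a stage
has a nonnegative yield.

Consider a reached stage at which some checker is active. Quitting yields
$-|\chi|<0$ for the selectors and the tally player, so they are inactive. It
then yields $-|\chi|<0$ for the keepers, who are therefore inactive too. All
$h_j$ now vanish, and we obtain
\[0\leq\sum_j\chi_j\Bigl(\chi_{j-1}-2\sum_{l\notin\{j-1,j\}}\chi_l\Bigr).\]
On the right, each product $\chi_j\chi_l$ with $j\neq l$ has total coefficient
$-1$ or~$-4$. Hence exactly one checker is active. If she quits, she does so
alone and receives~$0$.

It follows that, from any reached stage, each checker almost surely receives
$0$ or~$-E$. Her expected payoff at every reached stage is therefore~$0$. If
checker~$j$ were active at a reached stage, then quitting would yield
$\chi_j>0$ for checker $j+1$, contradicting local optimality. So no checker is
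active at a reached stage, and local optimality for the checkers gives
$h_j\leq0$ for all~$j$. By Lemma~\ref{lem:regular}, every reached stage is idle
or regular. Nobody quits with probability~$1$ at such a stage, so all stages
are reached.

At a regular stage of weight~$s$, the game ends with probability
$1-\pi_1(1-\mu_1)\leq2s$. If the weights of the regular stages had a finite
sum, then $w^i_t$ would tend to $-E<0$ for every player~$i$. Hence the sum is
infinite, and in particular there are infinitely many regular stages. At each
of them both keepers use both actions. Their payoffs are thus $p_ks\cdot(z,1)$,
and their continuation payoffs are given by~\eqref{eq:keep}. Since idle stages
do not change the payoffs, the regular stages form a divergent run of~$\calR$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quit}]
One direction is again Proposition~\ref{prop:upper}. For the other, take the
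systems~$\calR_\theta$ of Theorem~\ref{thm:systems}. The terminal payoffs of
$\calG'(\calR_\theta)$ depend on~$\theta$ only through~$F_1$, and they do so
affinely. Choose an integer~$E$ that exceeds all their absolute values for all
$\theta\in[0,1]^d$. The rewards $u_i+E$ are then positive, and the family
realises~$A$ by Lemma~\ref{lem:quit}.
\end{proof}

\begin{corollary}\label{cor:quit}
There is a number~$N$ such that the three statements of
Corollary~\ref{cor:two} hold for $N$-player quitting games with positive
terminal rewards.
\end{corollary}

\begin{proof}
Repeat the proof of Corollary~\ref{cor:two}, using Theorem~\ref{thm:quit}
instead of Theorem~\ref{thm:two}.
\end{proof}

\begin{remark}\label{rem:eps}
The equilibria that we construct from divergent runs reach every stage, so they
are subgame perfect. The lower bounds therefore also hold for the existence of
subgame-perfect equilibria. Exactness, however, is essential. Let player~1 in
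$\calG(\calR)$ play~$g$ with a small probability $\epsilon>0$ at every stage,
or let the tally player in $\calG'(\calR)$ quit with this probability, and let
everybody else continue. Then all payoffs are~$0$, and no deviation gains more
than $O(\epsilon)$. So all our games have stationary $\epsilon$-equilibria for
every $\epsilon>0$.
\end{remark}

\section{Conclusion}

The undecidability theorem of~\cite{UW11} for the existence of Nash equilibria
needs neither its 14 players nor its state space. One non-terminal state with
one loop suffices, either with two players or with two actions per player, and
in both cases the problem is $\Ana$-complete. For games of a fixed size, the
existence of a stationary equilibrium is a semialgebraic condition on the
rewards. The existence of an arbitrary equilibrium need not even be a Borel
condition.

Our constants $n$ and~$N$ come from a universal machine, and we have made no
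attempt to bound them. It would be interesting to know the least number of
players for which the problem is undecidable in quitting games. Also, our
two-player games rely on a player who prefers the infinite play to some
terminal outcomes. We leave open the complexity of two-player single-loop
games with positive terminal rewards.

\begin{thebibliography}{99}

\bibitem{AP86} K.~R. Apt and G.~D. Plotkin. Countable nondeterminism and random
assignment. \emph{J. ACM} 33(4):724--767, 1986.

\bibitem{AKRS20} G.~Ashkenazi-Golan, I.~Krasikov, C.~Rainer and E.~Solan.
Absorption paths and equilibria in quitting games. arXiv:2012.04369, 2020.

\bibitem{BMS14} P.~Bouyer, N.~Markey and D.~Stan. Mixed Nash equilibria in
concurrent terminal-reward games. In \emph{FSTTCS 2014}, LIPIcs~29, 2014.

\bibitem{BHT26} L.~Brice, T.~A. Henzinger and K.~S. Thejaswini. Algorithms for
equilibria in concurrent stopping games. arXiv:2607.24219, 2026.

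\bibitem{Car26} M.~Cardozo. Subgame perfect equilibria in finite quitting
games. arXiv:2612.27767, 2026.

\bibitem{Dat03} R.~S. Datta. Universality of Nash equilibria.
\emph{Math. Oper. Res.} 28(3):424--432, 2003.

\bibitem{Eve57} H.~Everett. Recursive games. In \emph{Contributions to the
Theory of Games III}, pp.~47--78. Princeton University Press, 1957.

\bibitem{FTV97} J.~Flesch, F.~Thuijsman and K.~Vrieze. Cyclic Markov equilibria
in stochastic games. \emph{Int. J. Game Theory} 26:303--314, 1997.

\bibitem{HS20} K.~A. Hansen and S.~C. S{\o}lvsten.
$\exists\R$-completeness of stationary Nash equilibria in perfect information
stochastic games. In \emph{MFCS 2020}. arXiv:2006.08314.

\bibitem{Har86} D.~Harel. Effective transformations on infinite trees, with
applications to high undecidability, dominoes, and fairness. \emph{J. ACM}
33(1):224--248, 1986.

\bibitem{KCG94} P.~Koiran, M.~Cosnard and M.~Garzon. Computability with
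low-dimensional dynamical systems. \emph{Theoret. Comput. Sci.} 132:113--128,
1994.

\bibitem{KL10} D.~Kuske and M.~Lohrey. Some natural decision problems in
automatic graphs. \emph{J. Symbolic Logic} 75(2):678--710, 2010.

\bibitem{Moo90} C.~Moore. Unpredictability and undecidability in dynamical
systems. \emph{Phys. Rev. Lett.} 64(20):2354--2357, 1990.

\bibitem{Mos09} Y.~N. Moschovakis. \emph{Descriptive Set Theory}, second
edition. American Mathematical Society, 2009.

\bibitem{Pat70} M.~S. Paterson. Unsolvability in $3\times3$ matrices.
\emph{Stud. Appl. Math.} 49:105--107, 1970.

\bibitem{SV01} E.~Solan and N.~Vieille. Quitting games.
\emph{Math. Oper. Res.} 26(2):265--285, 2001.

\bibitem{UW11} M.~Ummels and D.~Wojtczak. The complexity of Nash equilibria in
limit-average games. In \emph{CONCUR 2011}. Full version: arXiv:1109.6220.

\bibitem{UW11b} M.~Ummels and D.~Wojtczak. The complexity of Nash equilibria in
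stochastic multiplayer games. \emph{Log. Methods Comput. Sci.} 7(3), 2011.
arXiv:1109.4017.

\end{thebibliography}

\section*{Appendix}

It remains to prove the theorem about rule systems.

\begin{restated}
For every $\Ana$ set $A\subseteq[0,1]^d$ there are rule systems~$\calR_\theta$,
$\theta\in[0,1]^d$, such that $\calR_\theta$ has a divergent run if and only if
$\theta\in A$. The rules, the exact rules and the numbers $z_{k,b},p_k,q_k$ do
not depend on~$\theta$, and these numbers are rational. The numbers
$f_k(z_{k,b})$ are affine functions of~$\theta$ with rational coefficients.
\end{restated}

We use an intermediate model. A \emph{machine} has a register with values
in~$[0,1]$, a finite set of \emph{locations} divided into \emph{writing} and
\emph{reading} ones, and an alphabet $\{1,\dots,B-2\}$ with $B\geq4$. Each of
its finitely many transitions has a source location, a target location, a label
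and an \emph{operation}. The operation is an affine map into~$[0,1]$ whose
domain is a nonempty closed subinterval of~$[0,1]$ with rational endpoints. The
transition can be taken if the register lies in the domain, and it applies the
operation to the register. The possible labels, for letters~$a$, are
\begin{itemize}
\item $\lwrite(a)$, from a writing location to a writing location;
\item $\lturn$, from a writing location to a reading location;
\item $\lread(a)$, from a reading location to a reading location;
\item $\lreset$, from a reading location to a writing location.
\end{itemize}
A \emph{round} is a finite computation with a label sequence of the form
\[\lwrite(a_1)\cdots\lwrite(a_n)\ \lturn\ \lread(a_n)\cdots\lread(a_1)\
\lreset,\qquad n\geq0.\]
The machine is \emph{perpetual} if, from some location and register value, it
has an infinite computation that is a concatenation of rounds.

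To a machine~$\calM$ we associate a rule system $\calR(\calM)$. Choose
increasing rational affine maps $\iota_\ell\colon[0,1]\to[2,3]$, one for each
location~$\ell$, with pairwise disjoint images. A transition from $\ell$
to~$\ell'$ with operation~$\phi$ gives a rule~$k$ with
$I_k=\iota_\ell(\operatorname{dom}\phi)$ and
$f_k=\iota_{\ell'}\circ\phi\circ\iota_\ell^{-1}$. Thus the first coordinate of
a run follows a computation of~$\calM$. Let $v$ and~$v'$ denote the
\emph{reciprocals} of the second coordinate before and after a step. By
\eqref{eq:step},
\[s=\frac1{p_kv},\qquad v'=\frac{p_kv-1}{q_k}=(1-s)\,\frac{p_k}{q_k}\,v.\]
We choose $p_k$ and~$q_k$ according to the label, as in the following table.
The exact rules are those labelled $\lreset$.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|c|c|c|c}
\text{label}&p_k&q_k&s&v'\\\hline
\lwrite(a)&\frac{B}{B-1-a}&\frac1{B-1-a}&\frac{B-1-a}{Bv}&B(v-1)+a+1\\
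\lturn&1&1&\frac1v&v-1\\
\lread(a)&\frac1a&\frac Ba&\frac av&\frac{v-a}{B}\\
\lreset&2&\frac12&\frac12\ \ (\text{so }v=1)&2
\end{array}
\]

\begin{lemma}\label{lem:rounds}
The system $\calR(\calM)$ has a divergent run if and only if $\calM$ is
perpetual.
\end{lemma}

\begin{proof}
Write $[a_1\dots a_n]$ for the integer with base-$B$ digits $1,a_1,\dots,a_n$.
Starting from $v=2$, the labels $\lwrite(a_1)\cdots\lwrite(a_n)$ lead to
$v=[a_1\dots a_n]+1$, and a subsequent $\lturn$ leads to $v=[a_1\dots a_n]$.
The labels $\lread(b_m)\cdots\lread(b_1)$ take a real number~$v$ to~$1$ if and
only if $v=[b_1\dots b_m]$.

($\Leftarrow$) Follow an infinite sequence of rounds, starting with $v=2$. Each
round arrives at its $\lreset$ with $v=1$ and ends with $v=2$. All weights are
admissible, because $v\geq2$ before each $\lwrite$ and $\lturn$, and
$v\geq B+a$ before each $\lread(a)$. Every round contains a step of
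weight~$\frac12$, so the run is divergent.

($\Rightarrow$) Consider a divergent run, and recall that $s\leq\frac12$ in
every step. In a $\lwrite$ step, $v'=(1-s)Bv\geq2v$ and $s\leq1/v$. If all but
finitely many steps were $\lwrite$ steps, the weights would have a finite sum.
In a $\lread$ step, $v'\leq v/B$ and $v=a/s\geq2$. So the run cannot end in
infinitely many $\lread$ steps either. Hence it has infinitely many $\lreset$
steps. Between two consecutive ones, the labels are
$\lwrite(a_1)\cdots\lwrite(a_n)\,\lturn\,\lread(b_m)\cdots\lread(b_1)$, and $v$
goes from $2$ to~$1$. Therefore $[a_1\dots a_n]=[b_1\dots b_m]$, and the two
words are equal. After its first $\lreset$, the computation is thus a
concatenation of rounds.
\end{proof}

\begin{lemma}\label{lem:machine}
For every $\Ana$ set $A\subseteq[0,1]^d$ there are machines~$\calM_\theta$,
$\theta\in[0,1]^d$, such that $\calM_\theta$ is perpetual if and only if
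$\theta\in A$. They differ only in some operations, which are constant maps
with value~$\theta_j$ for some~$j$. All other operations are rational.
\end{lemma}

\begin{proof}
We use Kleene's normal form for the set of all $d$-tuples of binary expansions
of points of~$A$. It provides a decidable tree~$T$ whose nodes at depth~$n$
have the form $(\beta_1,\dots,\beta_d,\tau)$ with $\beta_j\in\{0,1\}^n$ and
$\tau\in\N^n$, ordered by componentwise extension, with the following property:
$\theta\in A$ if and only if $T$ has an infinite branch whose first $d$
components are binary expansions of $\theta_1,\dots,\theta_d$. We write nodes
as words that do not contain the symbol~$\#$. A bit string~$\alpha$
\emph{fits}~$\theta_j$ if $0.\alpha\leq\theta_j\leq0.\alpha+2^{-|\alpha|}$.

\emph{A Turing machine.} Let $M$ be a nondeterministic one-tape Turing machine
with the following behaviour. On input $y\#\alpha_1\#\cdots\#\alpha_d$, where
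$y$~is a node of~$T$ and the $\alpha_j$ are bit strings, its possible outputs
are exactly the children $(\beta_1,\dots,\beta_d,\tau)$ of~$y$ in~$T$ such that
each $\beta_j$ is a prefix of~$\alpha_j$. On inputs of any other form it never
halts. It halts with the head on the first cell and only the output on the
tape. We write configurations as finite words in the usual way, with trailing
blanks allowed. Let $\Delta$ be an alphabet that contains the symbols of these
words and one further symbol~$\$$, and let $\diamond\notin\Delta$.

\emph{A transducer.} Consider the following relation. Its inputs are the words
\[X\,\$^{\,n}\diamond\alpha_1\diamond\cdots\diamond\alpha_d\diamond\$^{\,n'},\]
where $X$ is a configuration of~$M$ and the $\alpha_j$ are bit strings.
\begin{enumerate}
\item[(a)] If $X$ is not halting and $n\geq1$, the outputs are the words
$X'\,\$^{\,n-1}$, where $X'$ is a successor of~$X$.
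\item[(b)] If $X$ is halting with output~$y$, the output is $X'\,\$^{\,n'}$,
where $X'$ is the initial configuration on input
$y\#\alpha_1\#\cdots\#\alpha_d$.
\end{enumerate}
In all other cases there is no output. This relation is computed by a
nondeterministic finite automaton that reads its input from right to left, and
that prepends a word to its output at each letter and once more on accepting.
Indeed, the automaton can guess which case applies. In~(a) it copies~$X$ up to
a local change, and in~(b) it only copies, deletes and renames letters.

\emph{The register as a stack.} Identify $\Delta$ with $\{1,\dots,D\}$, and let
$\push_a(u)=(u+2a-1)/(2D+1)$ for $u\in[0,1]$. The images of these maps are
pairwise disjoint subintervals of~$(0,1]$. Define $\code(y)$ for
$y\in\Delta^*$ by letting the empty word have code~$0$ and putting
$\code(ay)=\push_a(\code(y))$. This coding is injective. To \emph{pop}~$a$ is
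to apply $\push_a^{-1}$, whose domain is the image of~$\push_a$.

\emph{The machine $\calM_\theta$.} Its alphabet is $\Delta\cup\{\diamond\}$,
suitably numbered. From a writing location $\ell_0$ it proceeds as follows.
\begin{enumerate}
\item It repeatedly pops some $a\in\Delta$ and writes~$a$. If the register
is~$0$, it may write~$\diamond$, set the register to~$\theta_1$ and go on.
\item For $j=1,\dots,d$, it repeatedly writes a bit~$b$ and applies the
operation $u\mapsto2u-b$ with domain $[\frac b2,\frac{b+1}2]$. At any time it
may instead write~$\diamond$, set the register to~$\theta_{j+1}$ (to~$0$ if
$j=d$) and go on.
\item It writes any number of symbols~$\$$ and turns, leaving the register
at~$0$.
\item Its reading locations are the states of the transducer, which it
simulates. It prepends a word to the output by applying the corresponding
composition of pushes. On accepting, it takes a $\lreset$ transition
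to~$\ell_0$.
\end{enumerate}
Phase~1 can finish, having written the word~$y$, if and only if the register
held $\code(y)$. The $j$th part of phase~2 can write exactly the bit strings
that fit~$\theta_j$. Consequently, a round from~$\ell_0$ is possible only if
the register holds a code. It can change $\code(y)$ into $\code(y')$, and into
nothing else, precisely when $y'$ is an output of the transducer on some word
$y\diamond\alpha_1\diamond\cdots\diamond\alpha_d\diamond\$^{\,n'}$ in which each
$\alpha_j$ fits~$\theta_j$.

\emph{Correctness.} Suppose that $\calM_\theta$ is perpetual. All rounds after
the first start at~$\ell_0$, and each of them applies (a) or~(b). Since (a)
removes a symbol~$\$$, case~(b) occurs infinitely often. Between two
consecutive occurrences, $M$ performs a complete halting computation. The
outputs of these computations are therefore nodes of~$T$, each a child of the
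previous one. Their bit strings are prefixes of strings that fit
$\theta_1,\dots,\theta_d$, and so they fit these numbers themselves. The nodes
thus lie on an infinite branch whose first $d$ components are binary expansions
of $\theta_1,\dots,\theta_d$. Hence $\theta\in A$.

Conversely, let $\theta\in A$ and fix such a branch. Start at~$\ell_0$ with the
code of a halting configuration whose output is the root of~$T$. Whenever the
register holds a halting configuration, perform a round of type~(b). In it,
choose for the~$\alpha_j$ the bit strings of the next node of the branch, and
for~$n'$ the length of a computation of~$M$ that outputs this node. Then carry
out that computation by $n'$ rounds of type~(a), in which all $\alpha_j$ are
empty. This gives an infinite sequence of rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:systems}]
Let $\calR_\theta=\calR(\calM_\theta)$, using the same maps~$\iota_\ell$ for
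all~$\theta$. By Lemmas~\ref{lem:rounds} and~\ref{lem:machine}, this system has
a divergent run if and only if $\theta\in A$. The parameter enters only through
constant maps~$f_k$ with value $\iota_{\ell'}(\theta_j)$, and this value is an
affine function of~$\theta$ with rational coefficients.
\end{proof}

\end{document}
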